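# The Regret–Violation Frontier of Online Nonstochastic Control with Adversarial Constraints and General Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much regret and hard constraint violation a controller must incur on a known linear system when the disturbances, convex costs and convex constraints are all adversarial. The benchmark is an arbitrary class of possibly nonlinear policies, of which at least one is feasible in hindsight. We give one algorithm for all such classes. For every memoryless class, and for Hölder state feedback, it attains the whole regret–violation frontier up to logarithmic factors. The frontier is an explicit function of a scale-sensitive dimension of the class, and the matching lower bound holds on every stabilizable system with an injective input matrix. For linear policies and strongly convex costs, the algorithm has $O(\log T)$ regret and $O(\log^2T)$ hard violation, and a polynomial-time version loses one more logarithm. The earlier bounds for that problem were $\tilde O(\sqrt T)$ and required i.i.d. disturbances and Slater's condition.

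## 1 Introduction

Online nonstochastic control seeks controllers that compete with the best policy in hindsight when costs and disturbances are arbitrary [2]. Many systems must also respect limits that change without notice, such as the free space around a robot or the power available to a server. A controller then has two objectives. Its *regret* compares its cost with that of the best feasible policy. Its *hard violation* adds up the amounts by which it breaks the constraints, with no credit for slack in other rounds.

Liu, Yang and Ying [18] introduced this problem. Against linear policies, they obtained $\tilde O(T^{2/3})$ regret and hard violation for convex costs. They obtained $\tilde O(\sqrt T)$ for strongly convex costs, assuming i.i.d. disturbances and a strictly feasible policy.

Their work leaves open which rates are optimal, and whether the two objectives conflict at all. The linear benchmark is a further restriction. Optimal feedback under constraints is nonlinear even for quadratic costs [5], and there may be no feasible linear policy.

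We address these questions for general policy classes. We associate with a class a local dimension $D(\epsilon)\le T$ (Definition 2). For $\alpha$-strongly convex costs, where $\alpha=0$ is allowed, define
$$
\Psi(S)=1+\sup_{0<\epsilon\le1}\left[\epsilon D(\epsilon)+\min\left\{\frac{D(\epsilon)}{\alpha},\ \epsilon\sqrt{S\,D(\epsilon)}\right\}\right]. \tag{1}
$$
Our results are listed below and in Table 1.

- **The frontier.** For every memoryless class, the optimal pairs of regret and hard violation are $\big(\frac TS\Psi(S),\Psi(S)\big)$, $0<S\le T$, up to logarithmic factors. The objectives conflict because moving between two feasible policies creates infeasible transients.
- **Linear policies.** Strong convexity makes both objectives polylogarithmic, for adversarial disturbances and without Slater's condition.
- **Finite classes.** Against $N$ arbitrary controllers and with strongly convex costs, the regret is $O(\log N)$ and the violation is $O(\log N\log T)$. The product of the two logarithms is necessary.
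- **Nonlinear state feedback.** We find all achievable exponents for Hölder feedback laws.

| Algorithm | Policies | Costs | Regret | Hard violation |
|---|---|---|---|---|
| COCA-Hard [18] | linear | convex | $\tilde O(T^{2/3})$ | $\tilde O(T^{2/3})$ |
| COCA-Best2Worlds [18]* | linear | strongly convex | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Theorem 2 | any memoryless class | either | $\tilde\Theta(\frac TS\Psi(S))$ | $\tilde\Theta(\Psi(S))$ |
| Theorem 3 | linear | convex | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Theorem 3 | linear | strongly convex | $O(\log T)$ | $O(\log^2T)$ |
| Theorem 4 | any $N$ policies | strongly convex | $O(\log N)$ | $O(\log N\log T)$ |
| Theorem 5 | small-gain Lipschitz feedback on $\mathbb R^n$, $n\ge2$ | either | $\tilde\Theta(T^{1-1/n})$ | $\tilde\Theta(T^{1-1/n})$ |

**Table 1.** Our results and earlier bounds. *Requires i.i.d. disturbances and Slater's condition.

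### 1.1 Related work

**Online Nonstochastic Control.** Agarwal et al. [2] obtained $\tilde O(\sqrt T)$ regret against linear policies by learning an offset to a stabilizing controller. We use the same parametrization. Polylogarithmic regret without constraints appears in [3, 11, 24]. In particular, Simchowitz [24] uses the curvature of the costs to pay for the memory of the system. Richer policy classes without constraints are studied in [7, 9]. Known static constraints are treated in [15, 17].

**Online Learning with Constraints.** Without dynamics, Sinha and Vaze [25] improved the bounds of [13] to $\tilde O(\sqrt T)$ regret and violation. They let the weight of the constraints grow exponentially with the accumulated violation, and our restart rule is a discrete form of that idea. They later used small-loss bounds for experts to trade regret for violation [26]. Geometric arguments give smaller violation in fixed dimension [4, 23, 27], and constraints with memory are studied in [1]. None of these works characterizes the frontier for a dynamical system.

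**Nonparametric Online Learning.** Chained exponential weights go back to [8, 12], and the nested form that we use is related to [10, 20]. The unconstrained rates in Theorem 5 match those of online regression [21]. Our dimension is a local variant of the sequential fat-shattering dimension [22], close in spirit to the gapped dimension of [14]. Lemma 4 adapts the expert construction of [6, 22]. Blocks of repeated random losses, which our lower bound uses, are a standard tool under switching budgets; see [28] for the trade-off between regret and movement.

## 2 Constrained Online Nonstochastic Control with General Policies

We consider the system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0,\qquad |w_t|\le W,
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $|\cdot|$ is the Euclidean norm. The matrices $A,B$ and the horizon $T\ge6$ are known.

In round $t$ the controller sees $x_t$ and a side signal $\xi_t$ from an arbitrary set. The signal may be a forecast or a sensor reading, or it may be absent. The controller therefore knows the *observation* $\omega_t=(w_{t-1},\xi_t)$. It applies $u_t$ and then learns a cost function $c_t$ and a constraint function $d_t$ of $z_t=(x_t,u_t)$. Several constraints, including static ones, are merged by taking their maximum. An *instance* is a sequence $(\omega_t,c_t,d_t)_{t\le T}$.

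**Benchmark.** A policy $\pi$ is a deterministic causal rule that chooses inputs from states and signals. We write $z_t^\pi$ for its closed-loop trajectory on the same observations. Fix a class $\Pi$. A policy $\pi\in\Pi$ is *feasible* if $d_t(z_t^\pi)\le0$ for all $t$. An instance is feasible if such a policy exists.

**Regret and Constraint Violation.** With $d^+=\max\{d,0\}$, let
$$
\mathcal R(T)=\sup_{\pi\in\Pi\text{ feasible}}\ \sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^\pi)\big),\qquad \mathcal V(T)=\sum_{t=1}^Td_t^+(z_t).
$$
A possibly randomized controller *achieves* $(R,V)$ if $\mathbb E\mathcal R(T)\le R$ and $\mathbb E\mathcal V(T)\le V$ on every feasible instance.

### 2.1 Preliminaries on Policy Classes

**Assumption 1.** A gain $K$ is known such that $\tilde A=A-BK$ satisfies $\|\tilde A^i\|\le\kappa\gamma^i$ for all $i\ge0$. Here $\gamma\in[1/2,1)$ and $\kappa\ge\max\{1,\|K\|,\|B\|\}$. The *offset* $v_t=u_t+Kx_t$ of every policy in $\Pi$ satisfies $|v_t^\pi|\le1$.

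The bound $1$ is a choice of units. The policies need not be stable in any other sense.

Since $x_{t+1}=\tilde Ax_t+Bv_t+w_t$, the trajectory is an affine function of the offsets. Two trajectories with the same disturbances satisfy
$$
|z_t-z_t'|\le C\sum_{i\le t}\gamma^{t-i}|v_i-v_i'|. \tag{2}
$$
Offsets in the unit ball keep $|z_t|\le Z:=1+\kappa(1+\kappa)(\kappa+W)/(1-\gamma)$.

**Assumption 2.** The functions $c_t$ and $d_t$ are convex, and they are $1$-Lipschitz on the ball of radius $Z$. On that ball, $c_t$ is $\alpha$-strongly convex for a known $\alpha\in[0,1]$.

Both assumptions hold throughout. Division by $\alpha=0$ gives $+\infty$. The letters $c,C$ denote positive constants that depend only on $\kappa,\gamma,W$. In lower bounds they may also depend on the least singular value of $B$.

**Definition 1 (Refiner and Chain).** A *$(\delta,\epsilon)$-refiner* is a finite set of causal rules, each of which maps $(\omega_{1:t},y_{1:t})$ into the unit ball of $\mathbb R^m$, with the following property. For all observations, all $\pi\in\Pi$, and all $y_{1:T}$ in the unit ball with $\max_t|y_t-v_t^\pi|\le\delta$, one of the rules stays within $\epsilon$ of $v_t^\pi$ in every round.

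A *chain* consists of scales $1=\epsilon_0>\dots>\epsilon_L\ge0$ with $\epsilon_\ell\le\epsilon_{\ell-1}/2$, together with $(\epsilon_{\ell-1},\epsilon_\ell)$-refiners $E_\ell$. We put $H_\ell=\log|E_\ell|$.

Any $\epsilon$-net of the offset sequences in the supremum norm is a refiner that ignores $y$.

**Definition 2 (Local Dimension).** An *$\epsilon$-tree of depth $k$* is a complete binary tree with $k$ levels of nodes. Each node carries an infinite sequence of observations and two points $y_\pm$ of the unit ball with $\epsilon\le|y_+-y_-|\le8\epsilon$.

A path $\sigma\in\{\pm\}^k$ visits $k$ nodes, the $j$-th of which is determined by $\sigma_1,\dots,\sigma_{j-1}$. Together with an integer $b\ge1$, it defines $k$ blocks of $b$ rounds. Block $j$ presents the first $b$ observations of the $j$-th node.

The class *shatters* the tree if, for every $\sigma$ and $b$, some $\pi\in\Pi$ has an offset that is constant on each block $j$ and lies within $\epsilon/4$ of that node's point $y_{\sigma_j}$. We let $D(\epsilon)$ be the largest depth $k\le T$ of a shattered $\epsilon$-tree, or $0$ if there is none.

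A class is *memoryless* if its offsets are $v_t=f(\omega_t)$, where $f$ ranges over an arbitrary family of functions.

## 3 Chained Control Algorithm

Fix a chain and a parameter $S\in(0,T]$. The algorithm averages simulated controllers indexed by the *leaves* $e=(e_1,\dots,e_L)\in E_1\times\dots\times E_L$.

Set $y_t^0=0$. To obtain $y_t^\ell$, apply rule $e_\ell$ to $(\omega_{1:t},y^{\ell-1}_{1:t})$ and project the output onto the ball of radius $2\epsilon_{\ell-1}$ around $y_t^{\ell-1}$. Leaf $e$ uses the offset $v_t(e)=y_t^L$. We write $z_t(e)$ for its trajectory, simulated from round $1$. For a sufficiently large constant $C_2$, let
$$
\Gamma=C_2\left[1+T\epsilon_L+\sum_{\ell=1}^L\left(L\epsilon_{\ell-1}H_\ell+\min\Big\{\frac{LH_\ell}{\alpha},\ \epsilon_{\ell-1}\sqrt{SH_\ell}\Big\}\right)\right]. \tag{3}
$$

> **Chained Control Algorithm (CCA)**
>
> **Initialize** the cost weight $a=S/T$, the leaf losses $F\equiv0$, and the counter $U=0$.
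>
> For $t=1,\dots,T$:
>
> 1. **Observe** $\omega_t$ and simulate the leaves.
> 2. **Compute** a distribution $p_t$ on the leaves from $F$, using the solver of Section 4.
> 3. **Apply** $u_t=-Kx_t+\sum_ep_t(e)v_t(e)$ and receive $c_t,d_t$.
> 4. **Update** $F(e)\leftarrow F(e)+a\,c_t(z_t(e))+d_t^+(z_t(e))$ and $U\leftarrow U+d_t^+(z_t)$.
> 5. **Restart** if $U\ge4\Gamma$: set $a\leftarrow a/2$, $F\leftarrow0$ and $U\leftarrow0$.

**Theorem 1.** For every class, chain and $S\in(0,T]$, on every feasible instance, CCA satisfies
$$
\mathcal R(T)\le\frac TS\,\Gamma,\qquad \mathcal V(T)\le C\,\Gamma\log\Big(2+\frac S\Gamma\Big).
$$

CCA is deterministic, so the bounds also hold when the instance is chosen adaptively.

### 3.1 CCA and the Optimal Frontier

**Theorem 2.** Let $\Psi$ be given by (1).

(a) If $\Pi$ is memoryless, there is a chain with which CCA satisfies, for every $S\in(0,T]$,
$$
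\mathcal R(T)\le Cm\log^3T\cdot\frac TS\Psi(S),\qquad \mathcal V(T)\le Cm\log^4T\cdot\Psi(S).
$$

(b) Let $\Pi$ be any class, let $B$ be injective, and let $\alpha\le\alpha_0$ for a small constant $\alpha_0>0$. Suppose a controller achieves $(R,V)$ with $R,V\ge1$. Then, for $S=T\min\{1,V/R\}$,
$$
R\ge c\,\frac TS\Psi(S),\qquad V\ge c\,\Psi(S).
$$

**Remark 1.** On a memoryless class, CCA therefore matches both guarantees of any other controller up to a factor $O(m\log^4T)$. The term $\epsilon D(\epsilon)$ in (1) is the price of learning which policies are feasible, and no allowance of regret reduces it. The second term is the price of the transients needed to follow the costs, and it shrinks as more regret is allowed.

### 3.2 CCA with Linear Policies

Let $\Pi$ consist of the policies $u=-K'x$ with $\|K'\|\le\kappa$ and $\|(A-BK')^i\|\le\kappa\gamma^i$ for all $i$. For suitable $\kappa$ and $\gamma$, this contains the strongly stable policies of [2]. We choose units so that $2\kappa^2W\le1-\gamma$, which gives $|v_t^\pi|\le1$.

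**Theorem 3.** For this class and $\alpha>0$, CCA satisfies
$$
\mathcal R(T)=O\Big(\frac{mn}{\alpha}\log T\Big),\qquad \mathcal V(T)=O\Big(\frac{mn}{\alpha}\log^2T\Big).
$$
For $\alpha=0$, both quantities are $\tilde O(\sqrt{mnT})$. Given value oracles for $c_t$ and $d_t$, a randomized version runs in time $\mathrm{poly}(m,n,T)$. With probability at least $1-1/T$, it satisfies the same bounds with $mn$ replaced by $mn\log T$.

**Remark 2.** Slater's condition also removes the soft violation $\sum_td_t(z_t)$ studied in [18]. Suppose some $\pi_0\in\Pi$ has $d_t(z_t^{\pi_0})\le-\delta$ for all $t$, with $\delta>0$ known.

Run CCA with the constraints $d_t+\mu\delta$ on the class of offsets $(1-\mu)v^\pi+\mu v^{\pi'}$, $\pi,\pi'\in\Pi$. This only doubles the logarithm of the size of a net. Let $V$ be the resulting violation bound, and take $\mu=V/(\delta T)$, assumed to be at most $1$.

The mixture of a feasible $\pi$ with $\pi_0$ satisfies the tightened constraints and costs at most $2Z\mu T$ more than $\pi$. Hence $\sum_td_t(z_t)\le V-\mu\delta T=0$, the hard violation is at most $V$, and the regret grows by $O(V/\delta)$.

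### 3.3 CCA with Nonlinear Policies

**Theorem 4.** If $|\Pi|=N\ge2$ and $\alpha>0$, CCA satisfies
$$
\mathcal R(T)=O(\alpha^{-1}\log N),\qquad \mathcal V(T)=O(\alpha^{-1}\log N\log T).
$$
Conversely, take the system $x_{t+1}=u_t+w_t$ in $\mathbb R^2$ and $\alpha\le\alpha_0$. Let $k,J,R$ be positive integers with $3\cdot100^J(R+k)\le T$. There is a class of $J2^k$ policies on which every controller that achieves $(R,V)$ has $V\ge kJ/16$.

When $R+k\le\sqrt T$, we can take $J$ of order $\log T$. If also $2^k\ge J$, the lower bound is $\Omega(\log N\log T)$.

For $\beta\ge1$, let $\Pi_\beta$ consist of the state feedback laws $u=-Kx+f(x)$ in which $f$ has Hölder norm of order $\beta$ at most $c_0$. The case $\beta=1$ means bounded and Lipschitz. We fix $c_0>0$ small enough that $|f|\le1$ and $\mathrm{Lip}(f)\le(1-\gamma)/(2\kappa^2)$. Put
$$
p=\frac n\beta,\qquad \nu=\begin{cases}1/2,&\alpha=0,\\ \min\{p/(p+2),\,1/2\},&\alpha>0.\end{cases}
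$$

**Theorem 5.** Let $B$ be injective, $W>0$ and $\alpha\le\alpha_0$, and let constants depend on everything except $T$ and $S$. Both parts of Theorem 2 hold for $\Pi_\beta$, with
$$
\Psi(S)\asymp1+T^{1-1/p}+S^\nu .
$$
Consequently, for $r,v\in[0,1]$, regret $\tilde O(T^r)$ and hard violation $\tilde O(T^v)$ are achievable together if and only if
$$
\min\{r,v\}\ge1-\frac1p,\qquad r\ge\nu,\qquad \nu r+(1-\nu)v\ge\nu .
$$

For example, scalar Lipschitz feedback with strongly convex costs has the frontier $R\ge T^{1/3}$, $RV^2\ge T$, up to logarithmic factors.

### 3.4 A Roadmap to Prove Theorems 1–5

**Upper bounds.** The periods between restarts are called *epochs*. Theorem 6 below shows that, within an epoch,
$$
a\cdot\text{regret}+\tfrac12\,\text{violation}\le\Gamma .
$$
This does not bound the violation by itself, since regret can be negative. However, a violation of $4\Gamma$ proves that the controller has saved $\Gamma/a$ against *every* feasible policy. The accumulated savings pay for the next epoch, in which costs receive half the weight. The savings double with each epoch and cannot exceed $O(T)$, so there are only logarithmically many epochs. The remaining upper bounds follow by constructing chains.

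**Lower bounds.** A shattered tree offers $k$ successive choices between two offsets. Random constraints make each choice cost order $\epsilon$ in violation. Random costs, held fixed for about $T/S$ rounds at a time, force the controller either to change its offset or to incur regret. A steady-state constraint turns those changes into violation.

## 4 The Solver via Nested Exponential Weights

For a sufficiently large constant $C_1$, give level $\ell$ the temperature
$$
\tau_\ell=C_1L\epsilon_{\ell-1}+\min\Big\{\frac{C_1L}{\alpha},\ \epsilon_{\ell-1}\sqrt{S/H_\ell}\Big\}. \tag{4}
$$

> **Solver$(F)$**
>
> Set $\Phi_L=F$. For $\ell=L,\dots,1$, compute
> $$\Phi_{\ell-1}(e_{1:\ell-1})=-\tau_\ell\log\Big(\frac1{|E_\ell|}\sum_{e_\ell\in E_\ell}\exp\big(-\Phi_\ell(e_{1:\ell})/\tau_\ell\big)\Big).$$
> **Output** the distribution with conditional probabilities
> $$p(e_\ell\mid e_{1:\ell-1})=\frac1{|E_\ell|}\exp\big(-(\Phi_\ell-\Phi_{\ell-1})/\tau_\ell\big).$$

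A level with a single rule involves no choice. There we set $\Phi_{\ell-1}=\Phi_\ell$ and omit the level from all sums that involve temperatures.

**Theorem 6.** Let an epoch start in round $t_0$ with weight $0<a\le S/T$, after arbitrary earlier offsets in the unit ball. For every round $t_1$ of the epoch and every feasible $\pi$,
$$
a\sum_{t=t_0}^{t_1}\big(c_t(z_t)-c_t(z_t^\pi)\big)+\frac12\sum_{t=t_0}^{t_1}d_t^+(z_t)\le\Gamma. \tag{5}
$$

The difficulty is that $z_t$ differs from the average of the simulated trajectories, because $p_t$ changes over time. We pay for this difference in three ways. Changes caused by constraints are charged to the average violation of the leaves. Changes caused by costs are charged to strong convexity at levels where the first term attains the minimum in (4). At the other levels, they are bounded using the small diameter of the subtrees.

## 5 Conclusions

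We determined the regret–violation frontier of constrained nonstochastic control, up to logarithmic factors, for every memoryless class and for Hölder state feedback. For linear policies and strongly convex costs, both objectives are polylogarithmic in polynomial time.

Several questions remain. For general classes the algorithm is not efficient. For general classes with memory, the upper and lower bounds are not shown to meet. We do not know whether $\log^2T$ is the exact order of the violation for linear policies. Static constraints receive the cumulative guarantee here, and no per-round guarantee.

## References

[1] M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

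[3] N. Agarwal, E. Hazan, and K. Singh. Logarithmic regret for online control. *NeurIPS*, 2019.

[4] H. Balasundaram, K. K. Mahendran, and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

[5] A. Bemporad, M. Morari, V. Dua, and E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 2002.

[6] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[7] K. Bhatia and K. Sridharan. Online learning with dynamics: A minimax perspective. *NeurIPS*, 2020.

[8] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.

[9] X. Chen, E. Minasyan, J. D. Lee, and E. Hazan. Provable regret bounds for deep online learning and control. arXiv:2110.07807, 2022.

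[10] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.

[11] D. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020.

[12] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[13] H. Guo, X. Liu, H. Wei, and L. Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. *NeurIPS*, 2022.

[14] Z. Jia, Y. Polyanskiy, and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint, 2025.

[15] N. Jiang, S. Hutchinson, and M. Alizadeh. Online nonstochastic control with convex safety constraints. arXiv:2501.18039, 2025.

[16] A. N. Kolmogorov and V. M. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[17] Y. Li, S. Das, and N. Li. Online optimal control with affine constraints. *AAAI*, 2021.

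[18] X. Liu, Z. Yang, and L. Ying. Online nonstochastic control with adversarial and static constraints. arXiv:2302.02426, 2023.

[19] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

[20] M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. Nested bandits. *ICML*, 2022.

[21] A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.

[22] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[23] D. Sarkar and A. Sinha. Improved guarantees for constrained online convex optimization via self-contraction. Preprint, 2026.

[24] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.

[25] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

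[26] A. Sinha and R. Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. Preprint, 2025.

[27] R. Vaze and A. Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. arXiv:2502.05019, 2025.

[28] G. Wang, Y. Wan, T. Yang, and L. Zhang. Online convex optimization with continuous switching constraint. *NeurIPS*, 2021.

## Appendix A. Auxiliary Lemmas for the Solver

**Lemma 1.** All leaf offsets lie in the unit ball. If $e$ and $e'$ agree in their first $\ell-1$ coordinates, then for all $t$,
$$
|v_t(e)-v_t(e')|\le8\epsilon_{\ell-1},\qquad |z_t(e)-z_t(e')|\le C\epsilon_{\ell-1}.
$$
For every instance and $\pi\in\Pi$, some leaf $e^*$ has $|z_t(e^*)-z_t^\pi|\le C\epsilon_L$ for all $t$.

*Proof.* Each $y_t^\ell$ is a convex combination of $y_t^{\ell-1}$ and a point of the unit ball, which gives the first claim. The second follows from $|y_t^L-y_t^{\ell-1}|\le\sum_{j\ge\ell}2\epsilon_{j-1}\le4\epsilon_{\ell-1}$ and (2).

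For the last claim, suppose inductively that $y^{\ell-1}$ is within $\epsilon_{\ell-1}$ of $v^\pi$. Choose a rule $e_\ell^*$ whose output is within $\epsilon_\ell$ of $v^\pi$. That output is within $2\epsilon_{\ell-1}$ of $y^{\ell-1}$, so the projection leaves it unchanged. At level $L$, apply (2). ∎

Fix an epoch that starts in round $t_0$. Define functions on the leaves by
$$
\tilde c_t(e)=c_t(z_t(e)),\qquad g_t(e)=d_t^+(z_t(e)),\qquad \varphi_t=a\tilde c_t+g_t .
$$
For real $s\in[t,t+1]$, put $F_s=\sum_{i=t_0}^{t-1}\varphi_i+(s-t)\varphi_t$. Let $p_s$ be the output of the solver on $F_s$, with expectation $\mathbb E_s$. For a scalar or vector function $h$ of the leaf, set
$$
\mathrm{Var}_sh=\mathbb E_s|h-\mathbb E_sh|^2,\qquad
\Delta_\ell h=\mathbb E_s[h\mid e_{1:\ell}]-\mathbb E_s[h\mid e_{1:\ell-1}],
$$
$$
[h,h']_s=\sum_\ell\frac{\mathbb E_s\big(|\Delta_\ell h|\,|\Delta_\ell h'|\big)}{\tau_\ell}.
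$$

**Lemma 2.** We have $\Phi_0(0)=0$, and $\Phi_0(F)\le F(e)+\sum_\ell\tau_\ell H_\ell$ for every leaf $e$. For $s\in(t,t+1)$,
$$
\frac d{ds}\Phi_0(F_s)=\mathbb E_s\varphi_t,\qquad
\frac d{ds}\log p_s=-\sum_\ell\frac{\Delta_\ell\varphi_t}{\tau_\ell},\qquad
\Big|\frac d{ds}\mathbb E_sh\Big|\le[h,\varphi_t]_s .
$$

*Proof.* Keeping one term in the sum that defines $\Phi_{\ell-1}$ gives $\Phi_{\ell-1}\le\Phi_\ell+\tau_\ell H_\ell$.

Differentiating that definition gives $\dot\Phi_{\ell-1}=\mathbb E_s[\dot\Phi_\ell\mid e_{1:\ell-1}]$. Hence $\dot\Phi_\ell=\mathbb E_s[\varphi_t\mid e_{1:\ell}]$, which proves the two identities.

Finally, orthogonality of martingale differences gives
$$
\frac d{ds}\mathbb E_sh=-\sum_\ell\frac{\mathbb E_s[h\,\Delta_\ell\varphi_t]}{\tau_\ell}=-\sum_\ell\frac{\mathbb E_s[\Delta_\ell h\,\Delta_\ell\varphi_t]}{\tau_\ell}. \qquad∎
$$

Let $I$ be the set of levels at which $C_1L/\alpha$ attains the minimum in (4). It is empty if $\alpha=0$. Define
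$$
\Lambda=\sum_\ell\frac{\epsilon_{\ell-1}}{\tau_\ell},\qquad \eta=\sum_{\ell\in I}\frac1{\tau_\ell},\qquad \zeta=\sum_{\ell\notin I}\frac{\epsilon_{\ell-1}^2}{\tau_\ell}.
$$
By (4),
$$
\Lambda\le\frac1{C_1},\qquad \eta\le\frac\alpha{C_1},\qquad S\zeta\le\sum_\ell\tau_\ell H_\ell . \tag{6}
$$
Also put
$$
G_t=\mathbb E_tg_t,\qquad Q_t=\mathrm{Var}_t\,z_t(\cdot),\qquad q_t=\Lambda G_t+a\eta Q_t+a\zeta .
$$

**Lemma 3.** If $C_1$ is large enough, then for rounds $i\le t$ of the epoch,
$$
\mathbb E_t\varphi_t\le\Phi_0(F_{t+1})-\Phi_0(F_t)+Cq_t, \tag{7}
$$
$$
|\mathbb E_{t+1}v_i(\cdot)-\mathbb E_tv_i(\cdot)|\le C\big(q_t+\gamma^{-(t-i)/2}q_i\big). \tag{8}
$$
The constant $C$ does not depend on $C_1$.

*Proof.* Call $h$ *regular* if $|\Delta_\ell h|\le C\epsilon_{\ell-1}$ for all $\ell$ and $s$. By Lemma 1, the functions $v_i(\cdot)$, $\tilde c_t$, $g_t$ and $\varphi_t$ are regular. Lemma 2 then gives $|\frac d{ds}\log p_s|\le C\Lambda$. For large $C_1$, it follows that throughout the epoch
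$$
p_s\le\gamma^{-|s-s'|/2}p_{s'} .
$$
The same factor bounds ratios of expectations of nonnegative functions. It also bounds ratios of variances, because $\mathrm{Var}_sh\le\mathbb E_s|h-\mathbb E_{s'}h|^2$.

Let $s\in[t,t+1]$ and let $h$ be regular. Since $g_t\ge0$, we have $\mathbb E_s|\Delta_\ell g_t|\le2\mathbb E_sg_t\le4G_t$. Thus
$$
[h,g_t]_s\le C\Lambda G_t. \tag{9}
$$
Using $\mathbb E_s|\Delta_\ell h|^2\le\mathrm{Var}_sh$ for $\ell\in I$ and regularity for $\ell\notin I$, we get $[h,h]_s\le\eta\,\mathrm{Var}_sh+C\zeta$. The Lipschitz property gives $\mathrm{Var}_s\tilde c_t\le2\,\mathrm{Var}_t\tilde c_t\le2Q_t$. Therefore
$$
[h,\tilde c_t]_s\le\tfrac12[h,h]_s+\tfrac12[\tilde c_t,\tilde c_t]_s\le C\big(\eta\,\mathrm{Var}_sh+\eta Q_t+\zeta\big). \tag{10}
$$

Since $a\le1$, inequalities (9) and (10) give
$$
[\varphi_t,\varphi_t]_s\le a^2[\tilde c_t,\tilde c_t]_s+2a[\tilde c_t,g_t]_s+[g_t,g_t]_s\le Cq_t .
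$$
By Lemma 2, $\mathbb E_s\varphi_t\ge\mathbb E_t\varphi_t-Cq_t$. Integrating over $s$ proves (7).

Next, $v_i(e)$ is a fixed linear function of $z_i(e)$, of norm at most $1+\kappa$. Hence $\mathrm{Var}_sv_i(\cdot)\le C\gamma^{-(t-i)/2}Q_i$. Apply (9) and (10) with $h=v_i(\cdot)$ and integrate the last bound of Lemma 2. This proves (8). ∎

## Appendix B. Proof of the General Guarantee for CCA

### B.1 Performance of the Solver in Theorem 6

All sums over $t$ run from $t_0$ to $t_1$. Let $\bar z_t=\mathbb E_tz_t(\cdot)$. By linearity, this is the point reached in round $t$ under the offsets $(\mathbb E_tv_i(\cdot))_{i\le t}$.

The controller actually used $\mathbb E_iv_i(\cdot)$ in rounds $i\ge t_0$, and points of the unit ball before that. By (2) and (8),
$$
|z_t-\bar z_t|\le C\gamma^{t-t_0}+C\sum_{t_0\le i\le r<t}\gamma^{t-i}\big(q_r+\gamma^{-(r-i)/2}q_i\big).
$$
Write $\gamma^{t-i}=\gamma^{t-r}\gamma^{r-i}$ and sum the geometric series. This gives
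$$
\sum_t|z_t-\bar z_t|\le C+C\sum_tq_t. \tag{11}
$$

Let $\pi$ be feasible and let $e^*$ be the leaf from Lemma 1. Then $\varphi_t(e^*)\le a\,c_t(z_t^\pi)+C\epsilon_L$. Summing (7) and using Lemma 2,
$$
\sum_t\big(a\,\mathbb E_t\tilde c_t+G_t-a\,c_t(z_t^\pi)\big)\le\sum_\ell\tau_\ell H_\ell+CT\epsilon_L+C\sum_tq_t. \tag{12}
$$

Strong convexity, Jensen's inequality and the Lipschitz property give
$$
c_t(z_t)\le\mathbb E_t\tilde c_t-\frac\alpha2Q_t+|z_t-\bar z_t|,\qquad d_t^+(z_t)\le G_t+|z_t-\bar z_t| .
$$
Combine these with (11), (12) and $aT\le S$. The left side of (5) is at most
$$
\sum_\ell\tau_\ell H_\ell+C(1+T\epsilon_L+S\zeta)+\Big(C\Lambda-\frac12\Big)\sum_tG_t+a\Big(C\eta-\frac\alpha2\Big)\sum_tQ_t .
$$
Here $C$ does not depend on $C_1$. Take $C_1\ge2C$. By (6), the last two terms are nonpositive. By (4) and (6), the remaining terms total at most $\Gamma$ once $C_2$ is large enough. ∎

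### B.2 Performance of CCA in Theorem 1

Suppose there are $J$ restarts. Epoch $j\in\{0,\dots,J\}$ has weight $2^{-j}S/T$. Put $R_0=T\Gamma/S$ and fix a feasible $\pi$.

Each epoch $j<J$ has violation at least $4\Gamma$. By (5), its regret against $\pi$ is at most $-2^jR_0$. The last epoch, which may be empty, has regret at most $2^JR_0$. The total is at most
$$
2^JR_0-\sum_{j<J}2^jR_0=R_0 .
$$

The regret of any epoch is at least $-2ZT$. If $J\ge1$, this gives $2^{J-1}R_0\le2ZT$. Hence $J+1\le C\log(2+S/\Gamma)$.

The violation in a single round is at most $|z_t-z_t^\pi|\le2Z$. Each epoch therefore has violation at most $4\Gamma+2Z\le C\Gamma$. ∎

## Appendix C. Proof of the Optimal Frontier in Theorem 2

### C.1 Upper Bound

**Lemma 4.** Every class has a $(4\epsilon,2\epsilon)$-refiner of size at most $33^{mT}$. A memoryless class has one of size at most $(1+33^mT)^{D(\epsilon)}$.

*Proof.* Consider the points of the unit ball within distance $4\epsilon$ of $y_t$. By the volume bound, this set contains an $\epsilon/4$-net of at most $33^m$ points. Fix an enumerated net for each $y_t$. Rules that list one index for each round prove the first claim. They also prove the second claim when $D(\epsilon)=T$.

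Now let the class be memoryless with $D(\epsilon)<T$. For a subfamily $\mathcal G$ of its functions, let $\dim\mathcal G$ be the largest depth of a shattered $\epsilon$-tree whose nodes carry constant observation sequences. Put $\dim\emptyset=-1$. Trees can be truncated, so $\dim\mathcal G\le D(\epsilon)$.

For a net point $q$ in round $t$, define
$$
\mathcal G_q=\{f\in\mathcal G:|f(\omega_t)-q|\le\epsilon/4\}.
$$
Any two net points are within distance $8\epsilon$. Suppose $|q-q'|\ge\epsilon$ and both $\mathcal G_q$ and $\mathcal G_{q'}$ are nonempty. Joining their trees under a root labelled $(\omega_t,q,q')$ shows that
$$
\dim\mathcal G\ge1+\min\{\dim\mathcal G_q,\dim\mathcal G_{q'}\}. \tag{13}
$$

A rule is specified by at most $D(\epsilon)$ *correction rounds* and a net index for each. There are at most $(1+33^mT)^{D(\epsilon)}$ such rules. A rule starts with $\mathcal G$ equal to the whole family. In an ordinary round it outputs the first net point $\hat q$ that maximizes $\dim\mathcal G_{\hat q}$. In a correction round it outputs the listed point $q$ and replaces $\mathcal G$ by $\mathcal G_q$.

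Let $f$ satisfy $|f(\omega_t)-y_t|\le4\epsilon$ for all $t$. Make a correction exactly when $|\hat q-f(\omega_t)|>2\epsilon$, using a net point $q$ within $\epsilon/4$ of $f(\omega_t)$. In such a round $|q-\hat q|\ge\epsilon$ and $0\le\dim\mathcal G_q\le\dim\mathcal G_{\hat q}$. By (13), the correction lowers $\dim\mathcal G$. Since $f$ stays in $\mathcal G$, at most $D(\epsilon)$ corrections occur. The corresponding rule is always within $2\epsilon$ of $f(\omega_t)$. ∎

To prove part (a), take $\epsilon_\ell=2^{-\ell}$ and $L=\lceil\log_2T\rceil$. Lemma 4 gives
$$
H_\ell\le C(m+\log T)\,D(\epsilon_\ell/2).
$$
Each summand of (3) is then at most $CL(m+\log T)\Psi(S)$, and $T\epsilon_L\le1$. Thus $\Gamma\le Cm\log^3T\cdot\Psi(S)$, and Theorem 1 applies. ∎

### C.2 Lower Bound

Fix a shattered $\epsilon$-tree of depth $k=D(\epsilon)\ge1$. We construct finite random families of feasible instances. In the calculations we fix the controller's internal randomness and then average over it.

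In block $j$, let $\bar y$ be the midpoint of the current node's points $y_\pm$. Let $\theta$ be the unit vector along $y_+-y_-$. Both depend only on $\sigma_1,\dots,\sigma_{j-1}$. The policy $\pi$ associated with the path $\sigma$ satisfies, throughout block $j$,
$$
\sigma_j\langle\theta,v_t^\pi-\bar y\rangle\ge\epsilon/4,\qquad |v_t^\pi-\bar y|\le5\epsilon. \tag{14}
$$
Let $\hat z_t=(\hat x_t,\hat u_t)$ be the trajectory that uses the midpoints as offsets. By (2), $|z_t^\pi-\hat z_t|\le C\epsilon$.

For a generic point $z=(x,u)$, write $v=u+Kx$. Put $\chi=1/(2+2\kappa)$ and assume $\alpha_0\le1/(4Z)$. The costs below then satisfy Assumption 2.

In any rounds after the last block, we use $d_t=0$ and $c_t(z)=\frac\alpha2|z-z_t^\pi|^2$. These rounds cannot reduce the regret against $\pi$.

**Lemma 5.** If a controller achieves $(R,V)$, then $V\ge c\,\epsilon k$.

*Proof.* Use blocks of one round and independent uniform signs $\sigma_j$. Set
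$$
c_j(z)=\tfrac\alpha2|z|^2,\qquad d_j(z)=\chi\big(\epsilon/4-\sigma_j\langle\theta,v-\bar y\rangle\big).
$$
By (14), $\pi$ is feasible. The controller's action in round $j$ is independent of $\sigma_j$. Hence $\mathbb Ed_j^+(z_j)\ge\mathbb Ed_j(z_j)=\chi\epsilon/4$. ∎

**Lemma 6.** There is a constant $c_1>0$ with the following property. Let $h,\lambda$ be positive integers with $kh\lambda\le T$ and $\alpha\epsilon\sqrt h\le c_1$. If a controller achieves $(R,V)$, then
$$
R+C(\lambda-1)V\ge c\,\lambda k\epsilon\sqrt h. \tag{15}
$$

*Proof.* Each block consists of $h$ pieces of $\lambda$ rounds. Give each piece an independent uniform sign, and write $s_t$ for the sign in round $t$. Let $\sigma_j$ be the sign of the sum of the $h$ signs in block $j$, with ties resolved as $+$. Set
$$
c_t(z)=-\chi s_t\langle\theta,v-\bar y\rangle+\tfrac\alpha2|z-\hat z_t|^2 .
$$

*The constraints.* Let $P=(I-\tilde A)^{-1}B$, which is injective, and define
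$$
r_t(z)=x-\hat x_t-P(v-\bar y).
$$
Since $\tilde AP+B=P$, every trajectory satisfies, within a block,
$$
r_{t+1}(z_{t+1})=\tilde A\,r_t(z_t)-P(v_{t+1}-v_t). \tag{16}
$$
Let $t_j$ be the first round of block $j$. The offset of $\pi$ is constant on the block, and $|r_{t_j}(z_{t_j}^\pi)|\le C\epsilon$. Hence $|r_t(z_t^\pi)|\le C_3\epsilon\gamma^{t-t_j}$ for a constant $C_3$. Define
$$
d_t(z)=\frac{|r_t(z)|-C_3\epsilon\gamma^{t-t_j}}{1+(1+\kappa)\|P\|}.
$$
This function is convex and $1$-Lipschitz, and $\pi$ is feasible. Neither the constraints nor the observations of a block depend on that block's signs.

Let $M$ be the sum of the controller's changes $|v_{t+1}-v_t|$ within blocks. By (16) and the injectivity of $P$,
$$
M\le C\sum_t|r_t(z_t)|\le C\big(\mathcal V(T)+\epsilon k\big).
$$
Lemma 5 then gives $\mathbb EM\le CV$.

*The controller's cost.* The offset in the first round of a piece is independent of that piece's sign. Holding this offset for the whole piece would give an expected linear cost of zero. Later changes gain at most $\chi(\lambda-1)$ times the movement within the piece. The quadratic term is nonnegative. The controller's expected total cost is therefore at least $-C(\lambda-1)V$.

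*The benchmark's cost.* A sum of $h$ uniform signs has expected absolute value at least $\sqrt{h/2}$. By (14), the expected total cost of $\pi$ is at most
$$
-\tfrac14\chi\,\lambda k\epsilon\sqrt{h/2}+C\alpha\epsilon^2kh\lambda .
$$
For small $c_1$, the second term is at most half the magnitude of the first. Subtracting this cost from the controller's proves (15). ∎

We now prove part (b). Take $\alpha_0\le c_1$, so that $c_1/(\alpha\epsilon)\ge1$. Write
$$
\psi(S)=\min\{k/\alpha,\ \epsilon\sqrt{Sk}\}.
$$

*Case $V\ge R$.* Here $S=T$. Apply (15) with $\lambda=1$ and
$$
h=\big\lfloor\min\{T/k,\ c_1^2/(\alpha\epsilon)^2\}\big\rfloor\ge1 .
$$
This gives $R\ge c\,\psi(T)$. Moreover, $\psi(T)\ge\epsilon k$. Taking the supremum over $\epsilon$ and using $R\ge1$, we get $V\ge R\ge c\,\Psi(T)$.

*Case $V<R$.* Here $S=TV/R$. Take $\lambda=\lceil R/V\rceil\le2T/S$ and
$$
h=\big\lfloor\min\{S/(2k),\ c_1^2/(\alpha\epsilon)^2\}\big\rfloor .
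$$
If $h\ge1$, then (15) and $R\le\lambda V$ give $V\ge c\,k\epsilon\sqrt h\ge c\,\psi(S)$. If $h=0$, then $S<2k$, so $\psi(S)\le\sqrt2\,\epsilon k\le CV$ by Lemma 5.

Together with Lemma 5 and $V\ge1$, this gives $V\ge c\,\Psi(S)$. Finally, $R=\frac TSV\ge c\,\frac TS\Psi(S)$. ∎

## Appendix D. Proofs for Linear and Nonlinear Policies

### D.1 Linear Policies in Theorem 3

For two gains $K',K''$ in the class,
$$
x_t^{K'}-x_t^{K''}=\sum_{i<t}(A-BK')^{t-1-i}B(K''-K')x_i^{K''}.
$$
The offsets $v_t^{K'}=(K-K')x_t^{K'}$ are therefore $C$-Lipschitz in $K'$, uniformly over time and disturbances. An operator-norm net of the gains gives a $(1,1/T)$-refiner with $H_1\le Cmn\log T$.

Apply Theorem 1 with $L=1$ and $S=T$. This gives the bounds for $\alpha>0$. It also gives those for $\alpha=0$ when $H_1\le T$. When $H_1>T$, the trivial bound $2ZT$ suffices.

For the polynomial-time version, put $h=\lceil\log T/(1-\gamma)\rceil$ and $w_i=0$ for $i<0$. Use one level whose leaves are the disturbance-action policies of [2]:
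$$
v_t(M)=\sum_{i=1}^hM^{[i]}w_{t-i},\qquad M\in\mathcal M=\{M:\|M^{[i]}\|\le2\kappa^2\gamma^{i-1}\text{ for all }i\}.
$$
These offsets lie in the unit ball. In the solver, replace the average over $E_1$ by the uniform probability measure on $\mathcal M$.

For a gain $K'$, the choice $M_*^{[i]}=(K-K')(A-BK')^{i-1}$ approximates its offsets within $\gamma^h\le1/T$. Every point of $(1-1/T)M_*+\mathcal M/T$ approximates them within $3/T$. This subset of $\mathcal M$ has measure $T^{-mnh}$.

Put $H_1=mnh\log T$ and $\epsilon_1=3/T$. Then $\Phi_0(F)$ is at most $\tau_1H_1$ plus the supremum of $F$ over that subset. This replaces the first inequality of Lemma 2. The rest of Appendices A and B is unchanged.

It remains to compute the mean offset. The function $F(M)$ is convex and polynomially bounded, so $p_t\propto e^{-F/\tau_1}$ is log-concave. After rescaling its blocks, $\mathcal M$ is a product of operator-norm unit balls. By [19], such a density can be sampled to inverse-polynomial total variation error in polynomial time from a value oracle.

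Averaging polynomially many samples gives an offset in the unit ball within $1/T$ of the exact mean, with failure probability at most $T^{-2}$ per round. These errors add only a constant to (11). A union bound completes the proof. ∎

### D.2 Finite Classes in Theorem 4

The class itself is a $(1,0)$-refiner with $H_1=\log N$. Theorem 1 with $L=1$ and $S=T$ gives the upper bounds.

For the lower bound, take $K=0$, $w_t=0$ and $\alpha_0\le1/100$. Phase $j\in\{1,\dots,J\}$ has $k$ blocks of $2b_j$ rounds, where $b_j=100^j\lceil R/k\rceil$. Its length is $n_j=2kb_j\ge200R$. The phases fit within $3\cdot100^J(R+k)\le T$ rounds.

For $\sigma\in\{\pm1\}^k$, policy $(j,\sigma)$ applies $u=(1/2,\sigma_i/2)$ in block $i$ of phase $j$, and $u=0$ at all other times. During the phases, use the cost
$$
c_t(z)=\tfrac12\big|u^{(1)}-\tfrac12\big|+\tfrac\alpha2|z|^2 .
$$
In each block, independently choose a uniform round and a uniform sign $s$. In that round use the constraint $d_t(z)=(u^{(1)}-su^{(2)})/2$. In all other rounds use $d_t=0$. For each $j$, the policy $(j,\sigma)$ that matches the signs of phase $j$ is feasible.

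Let
$$
M_j=\mathbb E\sum_{t\text{ in phase }j}\big|u_t^{(1)}-\tfrac12\big| .
$$
Consider the instance that follows the construction through phase $j$ and then uses $c_t=\frac\alpha2|z|^2$ and $d_t=0$. By causality, $M_j$ is unchanged. The controller's expected cost is at least $M_j/2$. The matching policy costs at most $\frac14\sum_{i<j}n_i+\alpha n_j/2$. The regret guarantee gives
$$
M_j\le2R+\tfrac12\sum_{i<j}n_i+\alpha n_j\le n_j/16 .
$$

Now fix a block of phase $j$. Condition on the preceding blocks and on the controller's randomness. Let $y_t$ be the value of $u_t^{(1)}$ if the block's constraint has not appeared before round $t$.

In the first half of the block, that event has probability at least $1/2$. The block's contribution to $M_j$ is therefore at least $\frac12\sum|y_t-\frac12|$, where the sum is over the first half.

Averaging over $s$ shows that a constraint in round $t$ causes violation at least $y_t^+/2$. The block's expected violation is thus at least
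$$
\frac1{4b_j}\sum y_t^+\ \ge\ \frac18-\frac1{4b_j}\sum\big|y_t-\tfrac12\big| .
$$
Summing over blocks, phase $j$ has expected violation at least
$$
\frac k8-\frac{M_j}{2b_j}=k\Big(\frac18-\frac{M_j}{n_j}\Big)\ge\frac k{16}.
$$
Summing over the $J$ phases completes the proof. ∎

### D.3 Hölder State Feedback in Theorem 5

**Refiners.** Suppose $|f-f'|\le\epsilon$ on the ball of radius $Z$. Let $\Delta$ be the largest difference between the offsets of the two policies. Their states differ by at most $\kappa^2\Delta/(1-\gamma)$. The Lipschitz bound gives $\Delta\le\epsilon+\Delta/2$, so $\Delta\le2\epsilon$.

By [16], a Hölder ball of order $\beta$ on a bounded ball of $\mathbb R^n$ has supremum-norm $\epsilon$-nets of logarithmic size $O(\epsilon^{-p})$. Combine this with the first claim of Lemma 4. For $\epsilon_\ell=2^{-\ell}$ and $L=\lceil\log_2T\rceil$, we obtain a chain with
$$
H_\ell\le C\min\{T,\epsilon_\ell^{-p}\}. \tag{17}
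$$

**Shattered trees.** Let $\epsilon$ be sufficiently small. Put $\rho=C\epsilon^{1/\beta}\le1$, with $C$ large enough that $\rho\ge\kappa^2\epsilon/(1-\gamma)$. Choose points $o_1,\dots,o_k$ in the ball of radius $W/(1+\kappa)$ with pairwise distances at least $5\rho$. We can take $k\le T$ with $k\ge c\min\{T,\epsilon^{-p}\}$.

Let $\phi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. For a fixed unit vector $\theta\in\mathbb R^m$, define
$$
f_\sigma(x)=\epsilon\,\theta\sum_{j=1}^k\sigma_j\,\phi\big((x-o_j)/\rho\big).
$$
Its Hölder norm is $O(\epsilon\rho^{-\beta})$, which is at most $c_0$ when $C$ is large.

Put $o_0=0$. Every node at level $j$ carries the disturbance $o_j-\tilde Ao_{j-1}$, followed by repetitions of $o_j-\tilde Ao_j$. These disturbances have norm at most $W$. The node's two points are $y_\pm=\pm\epsilon\theta$.

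With zero offsets, the state equals $o_j$ throughout block $j$. Under $f_\sigma$ the offsets have norm at most $\epsilon$, so the state stays within $\rho$ of $o_j$. The offset is therefore exactly $\sigma_j\epsilon\theta$ on that block. The tree is shattered, and
$$
D(\epsilon)\ge c\min\{T,\epsilon^{-p}\}. \tag{18}
$$

**The rates.** Put $\Psi_0(S)=1+T^{1-1/p}+S^\nu$. For $k=\min\{T,\epsilon^{-p}\}$, we have
$$
\epsilon k+\min\{k/\alpha,\ \epsilon\sqrt{Sk}\}\le C\Psi_0(S).
$$
The order $T^{1-1/p}$ is attained at $\epsilon\asymp T^{-1/p}$. For $S\ge1$, the order $S^\nu$ is attained at $\epsilon\asymp1$ if $\alpha=0$. It is attained at $\epsilon\asymp S^{-1/(p+2)}$ if $\alpha>0$ and $p<2$. If $p\ge2$, then $S^{1/2}\le T^{1-1/p}$.

Thus (17) gives $\Gamma\le C\log^2T\cdot\Psi_0(S)$, and (18) gives $\Psi\ge c\,\Psi_0$.

For the reverse comparison, take two distinct paths of a shattered $\epsilon$-tree. Their observations agree through the block in which the paths diverge, and their offsets there differ by at least $\epsilon/2$. The corresponding feedback maps are therefore $\epsilon/4$-separated on the ball of radius $Z$. The net bound gives $D(\epsilon)\le C\epsilon^{-p}$, so $\Psi\le C\Psi_0$. Theorems 1 and 2(b) now give both parts of the claim.

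Finally, let $R=T^r$ and $V=T^v$, and ignore logarithmic factors. If $v\ge r$, the relevant parameter is $S=T$, and the condition is $r\ge\max\{1-1/p,\nu\}$. If $v<r$, it is $S=T^{1+v-r}$, and the condition is $v\ge\max\{1-1/p,\ \nu(1+v-r)\}$. These two cases give exactly the stated region. ∎
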